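\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\xo}{x_{\mathrm{obs}}}
\newcommand{\xm}{x_{\mathrm{mis}}}
\newcommand{\op}{\mathrm{o}_p}
\newcommand{\Op}{\mathrm{O}_p}
\newcommand{\tsc}{\hat{\theta}_{sc}}
\newcommand{\tinf}{\hat{\theta}_{sc,\infty}}
\newcommand{\tp}{\hat{\theta}_{p}}

\title{A Short Proof of the One-Step Expansion for\\
Imputation Estimators in Unnormalized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unnormalized model can be fitted to incomplete data by alternating imputation
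with score matching. The main theorem of Uehara, Matsuda and Kim describes one
such update: to first order, it multiplies the displacement from the fixed point
by a matrix of missing information. We give a short proof under explicit
regularity conditions. The update and the fixed point are two zeros of one
function, and the expansion follows by subtracting the two equations. The
remainder is relative, so the initial estimator may converge at any rate. The
argument also covers noise contrastive estimation. A Gaussian example shows that
the matrix need not be a contraction.
\end{abstract}

\section{INTRODUCTION}

An unnormalized model specifies a density only up to a factor that depends on the
parameter:
\begin{align}
p(x;\theta)\propto\tilde p(x;\theta),\qquad \theta\in\mathbb{R}^k. \label{eq:model}
\end{align}
Score matching \citep{score} and noise contrastive estimation
\citep[NCE;][]{noise} estimate $\theta$ without evaluating this factor, but both
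need complete observations.

For incomplete observations, \citet{umk} combined these methods with fractional
imputation \citep{kim11}, and named the resulting procedures FISCORE and FINCE.
Each update imputes the missing values under a current estimate and then solves
the imputed estimating equation. Their Theorem~3 states that, with infinitely
many imputations, the FISCORE update $\tinf$ of a $\sqrt n$-consistent estimator
$\tp$ satisfies
\begin{align}
\tinf=\tsc+\mI_{3,sc}^{-1}\mI_{2,sc}(\tp-\tsc)+\op(n^{-1/2}), \label{eq:main}
\end{align}
where $\tsc$ is the fixed point of the update and the two matrices are given in
Section~\ref{sec:theory}. This extends a result of \citet{wang98} for the
likelihood score. Their proof splits the estimating function into an observed and
a missing part, makes three expansions about the true parameter, and recombines
them by an analog of the formula of \citet{louis82}.

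In this note, we compare the update with the fixed point directly. The imputed
estimating function has two arguments: the parameter being fitted and the
parameter used for imputation. It vanishes at both $(\tinf,\tp)$ and
$(\tsc,\tsc)$. Its derivative along the segment joining these points therefore
averages to zero, and this is already a linear relation between $\tinf-\tsc$ and
$\tp-\tsc$.

The ingredients are classical. Linearization at the fixed point is how
\citet{dempster77} obtained the rate matrix of the EM algorithm. Related local
analyses are given by \citet{elashoff04} for estimating equations and by
\citet{kasahara12} for iterated pseudo-likelihood. \citet{oakes99} computed the
observed information by differentiating in the two arguments separately. What we
add is the observation that a single two-point identity, together with the
integration by parts of \citet{score}, proves all of \eqref{eq:main}. More recent
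work on score matching with missing data \citep{givens25} studies different
estimators, built from marginal scores.

The note provides three things.
\begin{itemize}
\item A self-contained proof of \eqref{eq:main}, including the formulas for both
matrices. It uses no observed/missing decomposition and no asymptotic normality
theorem.
\item A sharper form of \eqref{eq:main} that holds for every consistent initial
estimator, for both FISCORE and FINCE.
\item An example in which the FISCORE iteration diverges.
\end{itemize}

\section{PRELIMINARY}

\subsection{Notations}

We largely keep the symbols of \citet{umk}; Appendix~\ref{sec:notation} lists
them. The true parameter is $\theta_0$, and expectations refer to the true
distribution unless a parameter is displayed. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the operator norm, $v^{\otimes2}$ for $vv^\top$,
and $\partial_s$ for the derivative in the $s$-th coordinate of $x$. Identities
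involving estimators are asserted on events whose probability tends to one.

\subsection{Score Matching}

Suppose that \eqref{eq:model} is a positive density on $\mathbb{R}^d$, and put
$c_s(x;\theta)=\partial_s\log\tilde p(x;\theta)$. The score matching loss is
$\sum_s(c_s^2/2+\partial_sc_s)$. Its gradient in $\theta$ is the estimating
function
\begin{align}
z_{sc}(x;\theta)=\sum_{s=1}^d\{c_s(x;\theta)\nabla_\theta c_s(x;\theta)
+\partial_s\nabla_\theta c_s(x;\theta)\}. \label{eq:z}
\end{align}

\subsection{Missing Data and FISCORE}

Let $(x_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(x,\delta)$, where
$x\sim p(x;\theta_0)$ and the pattern $\delta$ divides $x$ into $\xo$ and $\xm$.
Any number of patterns is allowed, and conditioning on $\xo$ includes
conditioning on $\delta$. The data are missing at random (MAR): the probability
of each pattern given $x$ depends only on the coordinates that it reveals.
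Imputation under a parameter $\eta$ replaces $h(x)$ by
\begin{align}
\E[h(x)\mid\xo;\eta]=
\frac{\int h(x)\tilde p(x;\eta)\,\mathrm{d}\xm}{\int\tilde p(x;\eta)\,\mathrm{d}\xm},
\label{eq:ratio}
\end{align}
read as $h(x)$ if nothing is missing. Under MAR the pattern probability cancels
in Bayes' rule, so \eqref{eq:ratio} at $\eta=\theta_0$ is the true conditional
expectation.

Define
\begin{align*}
\psi(\theta,\eta)=\E[z_{sc}(x;\theta)\mid\xo;\eta],\qquad
\bar Z(\theta,\eta)=\frac1n\sum_{i=1}^n\psi_i(\theta,\eta),
\end{align*}
where $\psi_i$ is the random function $\psi$ computed from the $i$-th
observation. The function $\bar Z(\theta,\eta)$, written
$\bar Z_{sc}(\theta\mid\eta)$ by \citet{umk}, is the FISCORE estimating function
in the limit of infinitely many imputations. The fixed point $\tsc$ and the
update $\tinf$ of an initial estimator $\tp$ are defined by
\begin{align}
\bar Z(\tsc,\tsc)=0,\qquad \bar Z(\tinf,\tp)=0. \label{eq:roots}
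\end{align}

\section{ASYMPTOTICS}\label{sec:theory}

This section states the results, and Appendix~\ref{sec:proof} proves them.

\subsection{FISCORE}

The matrices of \citet{umk} are
\begin{align*}
\mI_{1,sc}&=\E\left[\nabla_{\theta^\top}\{\psi(\theta,\theta)\}|_{\theta=\theta_0}\right],\\
\mI_{2,sc}&=-\E\left[\mathrm{cov}[z_{sc}(x;\theta_0),
\nabla_\theta\log\tilde p(x;\theta_0)\mid\xo]\right],\\
\mI_{3,sc}&=\E\Big[\sum_{s=1}^d\nabla_\theta c_s(x;\theta_0)^{\otimes2}\Big].
\end{align*}
Those authors leave the regularity conditions implicit and refer to
\citet[Chapter~5]{vaart}. We use the following explicit ones.

\begin{assumption}\label{as:reg}
There is an open ball $U$ centered at $\theta_0$ with these properties.
\begin{itemize}
\item[(i)] Almost surely, $\psi$ is continuously differentiable on $U\times U$.
Moreover, $\E[\sup_{U\times U}\|\nabla\psi\|]<\infty$ and
$\E[|\psi(\theta_0,\theta_0)|^2]<\infty$.
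\item[(ii)] On $\mathbb{R}^d\times U$, $\log\tilde p$ has continuous mixed
derivatives up to order two in $x$ and one in $\theta$. Moreover,
$\E[|z_{sc}(x;\theta)|]<\infty$ for $\theta\in U$, and
$\E[\sup_U|\nabla_\theta c_s|^2]<\infty$ for each $s$. Almost surely, the two
integrals defining $\psi(\theta_0,\eta)$ can be differentiated under the integral
sign at $\eta=\theta_0$.
\item[(iii)] $\mI_{1,sc}$ and $\mI_{3,sc}$ are nonsingular.
\end{itemize}
\end{assumption}

Part (i) asks for a finite variance and for the usual dominated derivative
\citep[cf.][Condition~3.1]{jacod18}. Part (ii) justifies the calculus behind the
formulas for $\mI_{2,sc}$ and $\mI_{3,sc}$. The matrices in part (iii) are those
inverted in Theorems~2 and~3 of \citet{umk}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:reg} holds. Let $\tp$ be consistent, and let
$\tsc$ and $\tinf$ be consistent roots of \eqref{eq:roots}. Then
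\begin{align}
\tinf-\tsc=\{\mI_{3,sc}^{-1}\mI_{2,sc}+\op(1)\}(\tp-\tsc). \label{eq:relative}
\end{align}
If $\tp$ is $\sqrt n$-consistent, then \eqref{eq:main} holds.
\end{theorem}

The second assertion is Theorem~3 of \citet{umk}. Their Theorem~2, which is an
input to the original proof, comes out of the present one as a by-product.

\begin{corollary}\label{cor:normal}
Under the conditions of Theorem~\ref{thm:main}, with
$\mJ_{1,sc}=\mathrm{var}[\psi(\theta_0,\theta_0)]$,
\begin{align*}
\sqrt n(\tsc-\theta_0)\stackrel{d}{\rightarrow}
\mathrm{N}\big(0,\mI_{1,sc}^{-1}\mJ_{1,sc}(\mI_{1,sc}^\top)^{-1}\big).
\end{align*}
\end{corollary}

\begin{remark}[Choice of roots]
As usual for estimating equations, the theorem concerns consistent roots.
Appendix~\ref{sec:roots} shows that they exist under Assumption~\ref{as:reg}. In
particular, when the equations in \eqref{eq:roots} have unique solutions, their
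consistency is automatic.
\end{remark}

\subsection{FINCE}

\citet{umk} state the same expansion for NCE. Here the base measure is arbitrary,
the parameter is $\tau=(\gamma,\theta)$, and
$q(x;\tau)=e^{-\gamma}\tilde p(x;\theta)$ is the true density at $\tau=\tau_0$.
Let $y_1,\dots,y_n$ be drawn from a positive noise density $a$, independently of
each other and of the data. Put $r=q/a$, fix a twice differentiable strictly
convex function $f$, and set
\begin{align*}
z_{nc1}=-f''(r)\,r\,\nabla_\tau\log q,\qquad
z_{nc2}=f''(r)\,r^2\,\nabla_\tau\log q.
\end{align*}
Pair $y_i$ with the $i$-th observation and replace $\psi$ by
\begin{align*}
\psi_{nc}(\tau,\tau')=\E[z_{nc1}(x;\tau)\mid\xo;\tau']+z_{nc2}(y;\tau).
\end{align*}
This defines $\hat\tau_{nc}$, $\hat\tau_{nc,\infty}$ and $\mI_{1,nc}$ as before.
The remaining matrices are
\begin{align*}
\mI_{3,nc}=\E[\nabla_{\tau^\top}z_{nc1}(x;\tau_0)
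+\nabla_{\tau^\top}z_{nc2}(y;\tau_0)],\qquad
\mI_{2,nc}=\mI_{3,nc}-\mI_{1,nc}.
\end{align*}

\begin{corollary}\label{cor:nce}
Suppose that $\psi_{nc}$ satisfies Assumption~\ref{as:reg}(i) at $\tau_0$, that
$\mI_{1,nc}$ and $\mI_{3,nc}$ are nonsingular, and that $\E[z_{nc1}(x;\tau)]$ and
$\E[z_{nc2}(y;\tau)]$ exist near $\tau_0$ and can be differentiated under the
expectation at $\tau_0$. Then, for a consistent $\hat\tau_p$ and consistent
roots,
\begin{align*}
\hat\tau_{nc,\infty}-\hat\tau_{nc}
=\{\mI_{3,nc}^{-1}\mI_{2,nc}+\op(1)\}(\hat\tau_p-\hat\tau_{nc}).
\end{align*}
The remainder is $\op(n^{-1/2})$ if $\hat\tau_p$ is $\sqrt n$-consistent.
\end{corollary}

\section{A GAUSSIAN EXAMPLE}

We illustrate the subtraction in a model where it leaves no remainder. Let
$x=(\xi,\zeta)\in\mathbb{R}^2$, let $\kappa$ be known, and take
\begin{align*}
\tilde p(x;\theta)=\exp\{-\xi^2/2-(\zeta+\kappa\xi)^2/2+\theta(\xi+\zeta)\}.
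\end{align*}
The coordinate $\xi$ is always observed, while $\zeta$ is missing with
probability $\pi$, independently of $x$. By \eqref{eq:z},
$z_{sc}(x;\theta)=2\theta-\xi-(1+\kappa)(\zeta+\kappa\xi)$. Under the parameter
$\eta$, the law of $\zeta+\kappa\xi$ given $\xi$ is $\mathrm{N}(\eta,1)$. Hence
\begin{align*}
\bar Z(\theta,\eta)=2\theta-(1+\kappa)\hat\pi\eta-C_n,
\end{align*}
where $\hat\pi$ is the proportion of incomplete observations and $C_n$ depends
only on the data. Subtracting the equations in \eqref{eq:roots} gives
\begin{align*}
\tinf-\tsc=\frac{(1+\kappa)\hat\pi}{2}(\tp-\tsc),
\end{align*}
in agreement with $\mI_{3,sc}=2$ and $\mI_{2,sc}=(1+\kappa)\pi$.

\citet{umk} remark on the difficulty of proving that
$\mI_{3,sc}^{-1}\mI_{2,sc}$ has spectral radius below one. The example shows that
this bound is false in general. For $\pi=1/2$ and $\kappa=7$,
Assumption~\ref{as:reg} holds with $\mI_{1,sc}=-2$, and the spectral radius is
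$2$. Whenever $\hat\pi>1/4$, repeated updates diverge from every starting point
other than $\tsc$, although $\tsc$ itself is $\sqrt n$-consistent.

\section{CONCLUSION}

The one-step expansions of FISCORE and FINCE follow from comparing two zeros of
the imputed estimating function. Rates of convergence enter only when the
relative remainder is converted to $\op(n^{-1/2})$. Like the original theorem,
the result concerns the limit of infinitely many imputations; we have not studied
the Monte Carlo error caused by a finite number.

\begin{thebibliography}{99}

\bibitem[Dempster et~al.(1977)]{dempster77}
Dempster, A.~P., N.~M. Laird, and D.~B. Rubin (1977).
Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B} 39, 1--38.

\bibitem[Elashoff and Ryan(2004)]{elashoff04}
Elashoff, M. and L.~Ryan (2004).
An EM algorithm for estimating equations.
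\emph{Journal of Computational and Graphical Statistics} 13, 48--65.

\bibitem[Gaffney(1954)]{gaffney54}
Gaffney, M.~P. (1954).
A special Stokes's theorem for complete Riemannian manifolds.
\emph{Annals of Mathematics} 60, 140--145.

\bibitem[Givens et~al.(2025)]{givens25}
Givens, J., S.~Liu, and H.~W.~J. Reeve (2025).
Score matching with missing data.
In \emph{ICML}. arXiv:2506.00557.

\bibitem[Gutmann and Hyv\"arinen(2010)]{noise}
Gutmann, M. and A.~Hyv\"arinen (2010).
Noise-contrastive estimation: A new estimation principle for unnormalized
statistical models. In \emph{AISTATS}.

\bibitem[Hyv\"arinen(2005)]{score}
Hyv\"arinen, A. (2005).
Estimation of non-normalized statistical models by score matching.
\emph{Journal of Machine Learning Research} 6, 695--709.

\bibitem[Jacod and S{\o}rensen(2018)]{jacod18}
Jacod, J. and M.~S{\o}rensen (2018).
A review of asymptotic theory of estimating functions.
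\emph{Statistical Inference for Stochastic Processes} 21, 415--434.
arXiv:1711.10900.

\bibitem[Kasahara and Shimotsu(2012)]{kasahara12}
Kasahara, H. and K.~Shimotsu (2012).
Sequential estimation of structural models with a fixed point constraint.
\emph{Econometrica} 80, 2303--2319.

\bibitem[Kim(2011)]{kim11}
Kim, J.~K. (2011).
Parametric fractional imputation for missing data analysis.
\emph{Biometrika} 98, 119--132.

\bibitem[Louis(1982)]{louis82}
Louis, T.~A. (1982).
Finding the observed information matrix when using the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B} 44, 226--233.

\bibitem[Oakes(1999)]{oakes99}
Oakes, D. (1999).
Direct calculation of the information matrix via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B} 61, 479--482.

\bibitem[Uehara et~al.(2020)]{umk}
Uehara, M., T.~Matsuda, and J.~K. Kim (2020).
Imputation estimators for unnormalized models with missing data.
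In \emph{AISTATS}. arXiv:1903.03630.

\bibitem[van~der Vaart(1998)]{vaart}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang and Robins(1998)]{wang98}
Wang, N. and J.~M. Robins (1998).
Large-sample theory for parametric multiple imputation procedures.
\emph{Biometrika} 85, 935--948.

\end{thebibliography}

\appendix

\section{SUMMARY OF NOTATIONS}\label{sec:notation}

\begin{center}
\begin{tabular}{l|l}
$\theta,\ \eta$ & Parameter being fitted, parameter used for imputation\\
$u_0$ & The pair $(\theta_0,\theta_0)$\\
$c_s$ & $\partial_s\log\tilde p$\\
$\psi,\ \bar Z$ & Imputed estimating function and its sample mean\\
$\nabla\psi,\ \nabla\bar Z$ & Their $k\times2k$ Jacobians in $(\theta,\eta)$\\
$A,\ -B$ & The two $k\times k$ blocks of $\E[\nabla\psi(u_0)]$\\
$\tp,\ \tinf,\ \tsc$ & Initial estimator, its update, the fixed point
\end{tabular}
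\end{center}

\section{PROOF}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u_0=(\theta_0,\theta_0)$, $A=\E[\nabla_{\theta^\top}\psi(u_0)]$ and
$B=-\E[\nabla_{\eta^\top}\psi(u_0)]$.

\medskip\noindent\emph{Step 1: a two-point identity.}
If random points $u=(\theta,\eta)$ and $u'=(\theta',\eta')$ both tend to $u_0$ in
probability, then
\begin{align}
\bar Z(u)-\bar Z(u')=\{A+\op(1)\}(\theta-\theta')-\{B+\op(1)\}(\eta-\eta').
\label{eq:two}
\end{align}
Indeed, the left side equals $D_n(u-u')$ with
$D_n=\int_0^1\nabla\bar Z(u'+t(u-u'))\,\mathrm{d}t$. When both points lie within
a small distance $\varepsilon$ of $u_0$,
\begin{align}
\|D_n-\nabla\bar Z(u_0)\|\le\frac1n\sum_{i=1}^n
\sup_{|w-u_0|\le\varepsilon}\|\nabla\psi_i(w)-\nabla\psi_i(u_0)\|.
\label{eq:osc}
\end{align}
The mean of the right side does not depend on $n$, and it tends to zero with
$\varepsilon$ by (i) and dominated convergence. So
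$D_n-\nabla\bar Z(u_0)=\op(1)$ by Markov's inequality. The law of large numbers
gives $\nabla\bar Z(u_0)\to(A,-B)$, which proves \eqref{eq:two}.

\medskip\noindent\emph{Step 2: the coefficients.}
With $z=z_{sc}(x;\theta_0)$ and $v=\nabla_\theta\log\tilde p(x;\theta_0)$, the
quotient rule in \eqref{eq:ratio} gives
\begin{align*}
\nabla_{\eta^\top}\psi(u_0)=\E[zv^\top\mid\xo]-\E[z\mid\xo]\,\E[v\mid\xo]^\top.
\end{align*}
Thus $B=\mI_{2,sc}$. Next, $p_0=p(\cdot\,;\theta_0)$ satisfies
$\partial_sp_0=c_s(\cdot\,;\theta_0)p_0$, so \eqref{eq:z} reads
\begin{align*}
z_{sc}(x;\theta)=\sum_s\{c_s(x;\theta)-c_s(x;\theta_0)\}\nabla_\theta c_s(x;\theta)
+\frac1{p_0(x)}\sum_s\partial_s\{p_0(x)\nabla_\theta c_s(x;\theta)\}.
\end{align*}
For $\theta\in U$, the left side and the first sum have finite means by (ii) and
the mean value theorem. Each coordinate of the last term is therefore of the form
$p_0^{-1}\operatorname{div}F$, where $F$ is a $C^1$ field with $F$ and
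$\operatorname{div}F$ Lebesgue integrable. Such a term has mean zero by the usual
cutoff argument \citep[cf.][]{gaffney54}: for a smooth, compactly supported
$\chi$ with $\chi(0)=1$,
\begin{align*}
\int\operatorname{div}F\,\mathrm{d}x
=\lim_{L\to\infty}\int\chi(x/L)\operatorname{div}F\,\mathrm{d}x
=-\lim_{L\to\infty}\frac1L\int(\nabla\chi)(x/L)^\top F\,\mathrm{d}x=0.
\end{align*}
Consequently, as $\theta\to\theta_0$,
\begin{align*}
\E[\psi(\theta,\theta_0)]=\E[z_{sc}(x;\theta)]
&=\sum_s\E[\{c_s(x;\theta)-c_s(x;\theta_0)\}\nabla_\theta c_s(x;\theta)]\\
&=\mI_{3,sc}(\theta-\theta_0)+\mathrm{o}(|\theta-\theta_0|).
\end{align*}
The first equality is the tower property under MAR. The last is dominated
convergence after division by $|\theta-\theta_0|$, with envelope
$\sup_U|\nabla_\theta c_s|^2$. By (i), the left side has derivative $A$ at
$\theta_0$. We read off both $\E[\psi(u_0)]=0$ and $A=\mI_{3,sc}$.

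\medskip\noindent\emph{Step 3: subtraction.}
Apply \eqref{eq:two} to the two zeros $(\tinf,\tp)$ and $(\tsc,\tsc)$:
\begin{align*}
0=\{\mI_{3,sc}+\op(1)\}(\tinf-\tsc)-\{\mI_{2,sc}+\op(1)\}(\tp-\tsc).
\end{align*}
Since $\mI_{3,sc}$ is nonsingular, this is \eqref{eq:relative}. To bound the
remainder, apply \eqref{eq:two} to $(\tsc,\tsc)$ and $u_0$, and note that
$A-B=\mI_{1,sc}$ by the chain rule:
\begin{align}
-\bar Z(u_0)=\{\mI_{1,sc}+\op(1)\}(\tsc-\theta_0). \label{eq:rate}
\end{align}
The left side is an average of i.i.d.\ centered vectors with finite variance, so
it is $\Op(n^{-1/2})$. By (iii), so is $\tsc-\theta_0$. If $\tp$ is
$\sqrt n$-consistent, then $\tp-\tsc=\Op(n^{-1/2})$, and \eqref{eq:relative}
becomes \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
Apply the central limit theorem and Slutsky's lemma to \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nce}]
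Only Step~2 used the form of $\psi$. Since $ar=q$, we have
$qz_{nc1}+az_{nc2}=0$ pointwise. Hence
$\E[\psi_{nc}(\tau,\tau_0)]=\E[z_{nc1}(x;\tau)]+\E[z_{nc2}(y;\tau)]$ vanishes at
$\tau_0$, and differentiating it there gives $A=\mI_{3,nc}$. The chain rule gives
$B=A-\mI_{1,nc}=\mI_{2,nc}$. Steps~1 and~3 apply unchanged.
\end{proof}

\section{EXISTENCE OF CONSISTENT ROOTS}\label{sec:roots}

The original proof takes consistent roots for granted, and the proof above does
not use this appendix. For completeness, we check that such roots exist by the
standard contraction argument \citep[cf.][Theorem~2.5]{jacod18}. The same proof
applies to FINCE.

\begin{proposition}
Suppose that Assumption~\ref{as:reg} holds and $\tp$ is consistent. There is a
closed ball $K$ centered at $\theta_0$ in which, with probability tending to one,
each equation in \eqref{eq:roots} has exactly one root. These roots are
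consistent.
\end{proposition}

\begin{proof}
Let $(G(\theta),M)$ be either $(\bar Z(\theta,\theta),\mI_{1,sc})$ or
$(\bar Z(\theta,\tp),\mI_{3,sc})$, and put $T(\theta)=\theta-M^{-1}G(\theta)$.
Since $\bar Z(u_0)=\op(1)$, \eqref{eq:two} gives $G(\theta_0)=\op(1)$. The right
side of \eqref{eq:osc} bounds $\|\nabla\bar Z(w)-\nabla\bar Z(u_0)\|$ for all
$|w-u_0|\le\varepsilon$, and it converges to its mean by the law of large
numbers. Fix $\varepsilon$ small enough, and let $K$ have radius $\varepsilon/2$.
Then, with probability tending to one, $\|\nabla T\|\le1/2$ on $K$ and
$|T(\theta_0)-\theta_0|\le\varepsilon/4$. On this event $T$ is a contraction of
$K$ into itself. Its fixed point is the only zero of $G$ in $K$, and lies within
$2|M^{-1}G(\theta_0)|=\op(1)$ of $\theta_0$.
\end{proof}

\section{COMPARISON WITH EARLIER PROOFS}

The proof of \citet{umk} and the present one both differentiate a conditional
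expectation and integrate by parts, since these operations produce the formulas
in the statement. They differ in the following respects.
\begin{itemize}
\item The original proof introduces the residual
$Z_{sc,\mathrm{mis}}=Z_{sc}-Z_{sc,\mathrm{obs}}$ and expands its conditional
mean. No such object appears here.
\item The original proof expresses $\tinf-\theta_0$ through $\tsc-\theta_0$ and
$\tp-\theta_0$. It needs the asymptotic linear representation of $\tsc$, and then
the identity $\mI_{3,sc}=\mI_{1,sc}+\mI_{2,sc}$ to cancel $\theta_0$. Here these
differences are never formed in deriving \eqref{eq:relative}, so there is nothing
to cancel. That derivation uses neither $\mI_{1,sc}$ nor any rate of convergence.
\item The original proof writes out the Hessian of the loss and then removes the
terms containing $\nabla_{\theta\theta^\top}c_s$. Step~2 integrates by parts
before differentiating. Those terms never arise, and the same line shows that the
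estimating function is unbiased.
\end{itemize}
One could also follow \citet{dempster77} and compute the Jacobian of the update
map at its fixed point. To deduce \eqref{eq:main} in that way, one would have to
construct this random map on a neighborhood, show that it is differentiable, and
control its Taylor remainder as $n$ grows. The identity \eqref{eq:two} involves
only the explicit sample mean $\bar Z$, so none of this is needed.

\end{document}
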